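# Rings, Watermelons and Irreducible Diagrams from the Additivity of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse problem of statistical mechanics is governed by the second Legendre transform of the free energy. Kühn and van Wijland expand this functional recursively around an uncorrelated, non-Gaussian theory with pair interactions. For a simple liquid, they show that only ring, watermelon and two-particle irreducible diagrams survive, with the prefactors of Morita and Hiroike. We give short proofs of both results, as identities between formal series. The recursion and the weights of the watermelons and irreducible diagrams follow from the stationarity of the Legendre transform. All remaining weights follow at once from the additivity of entropy when two Ising models are glued along at most two spins. No decomposition theorem for graphs is needed, nor any sum over the ways of building a diagram.

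## 1. Motivations

Suppose that the averages and pair correlations of a many-body system have been measured, and that we look for the one- and two-body couplings which reproduce them. These couplings are obtained by differentiating a single functional $\Gamma$ of the data, the effective potential. It can rarely be computed exactly, so one expands it in powers of the correlations, as Sessak and Monasson did for Ising spins [1]. Kühn and van Wijland [2] set up a recursion for this expansion around a general uncorrelated theory. Around the ideal gas they solve it to all orders, and recover the result of Morita and Hiroike [3]: all diagrams cancel except rings, watermelons and two-particle irreducible ones.

The derivations of this cancellation that we know of analyze how diagrams are assembled from smaller ones. The classical route starts from Mayer's theorems and reduces the diagrams first at articulation points, then at articulation pairs [3–5]; see [6] for a functional treatment. Its counterpart in graph enumeration combines Tutte's decomposition into 3-connected components with the dissymmetry theorem for trees [7, 8]. The proof in [2] is an induction on the order. It distinguishes several kinds of reducible diagrams and relies on four identities for sums over integer partitions.

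Our argument asks only one question about a diagram: can it be disconnected by deleting at most two nodes? If not, its weight can be read off the partition function. If so, we regard its nodes as Ising spins and make the two sides conditionally independent. Any one cut will do, so we never need to know how different cuts fit together.

Section 2 collects two elementary properties of $\Gamma$, and Section 3 deduces the recursion of [2]. Sections 4 and 5 prove the result on liquids without using Section 3. As in [2], the expansions are formal. The ingredients are familiar: the quadratic error of a variational estimate, which also underlies Wigner's $2n+1$ rule [9], particle insertion [10], and the Markov combination of two distributions [11]. Sums and differences of subsystem entropies also underlie the cluster expansion of Cocco and Monasson [12]. Our contribution is the use of these tools to obtain the diagram weights.

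## 2. The second Legendre transform

Let $V$ be a finite set of sites. Each site carries a bounded variable $\psi_x$, with a single-site weight $\mu_x$ that is not concentrated at one point. We collect the observables in $T=(\psi_x,\psi_x\psi_y)$ and the sources in $\theta=(j_x,K_{xy})$, with one symmetric coupling for each pair $x<y$. Any pair interaction is absorbed in $K$. Set

$$
W(\theta)=\ln\int\prod_x d\mu_x(\psi_x)\;e^{\theta\cdot T}.
$$

The data are the averages $\phi_x$ and the covariances $\Delta_{xy}$ for $x\ne y$, or equivalently the moments $m=(\phi_x,\ \phi_x\phi_y+\Delta_{xy})$. We write $\eta=\psi-\phi$.

The constant function and the components of $T$ are linearly independent, so the Hessian of $W$ is positive definite. A solution $\theta$ of the inverse problem $\langle T\rangle_\theta=m$ is therefore unique, persists for nearby data, and depends analytically on $m$. The effective potential is

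$$
\Gamma(m)=L(\theta),\qquad\text{where } L(\theta')=\theta'\cdot m-W(\theta').
$$

Since $L$ is stationary at $\theta$, we have $d\Gamma=\theta\cdot dm$, that is,

$$
\frac{\partial\Gamma}{\partial\phi_x}=j_x+\sum_{y\neq x}K_{xy}\phi_y,\qquad
\frac{\partial\Gamma}{\partial\Delta_{xy}}=K_{xy}. \tag{1}
$$

### 2.1. Trial sources

Let $\theta'$ be any trial sources and put $U=(\theta'-\theta)\cdot T$. With averages taken in the true solution, $W(\theta')-W(\theta)=\ln\langle e^U\rangle$. Hence

$$
\Gamma-L(\theta')=\ln\langle e^U\rangle-\langle U\rangle=\sum_{k\ge2}\frac{\langle U^k\rangle_c}{k!}, \tag{2}
$$

where the index $c$ denotes cumulants. Every term of the error contains at least two factors $U$.

### 2.2. Two weakly correlated blocks

Split the sites into two blocks $A$ and $B$. Let $P_A$ solve the inverse problem for the data restricted to $A$, with effective potential $\Gamma_A$ and covariance matrix $C_A$, and likewise for $B$. As a function of the cross-covariances $D=(\Delta_{xy})_{x\in A,\,y\in B}$, at fixed data within each block,

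$$
\Gamma_{A\cup B}=\Gamma_A+\Gamma_B+\tfrac12\operatorname{tr}\big(C_A^{-1}D\,C_B^{-1}D^{\mathrm T}\big)+O(D^3). \tag{3}
$$

Indeed, at $D=0$ the solution is $P_AP_B$ and $\Gamma$ is additive. Multiply this solution by $\exp(\eta_A^{\mathrm T}J\eta_B)$ and normalize. The result is a pair model whose couplings between the blocks are $J$. To first order in $J$, the law of each block is unchanged, because $\eta$ has mean zero in the other block, and the cross-covariance is $C_AJC_B$. As the sources depend smoothly on the data, the couplings between the blocks in the exact solution are $C_A^{-1}DC_B^{-1}+O(D^2)$. Integrating the second equation of (1) gives (3).

## 3. Expansion around an uncorrelated theory

Let $\langle\cdot\rangle_0$ refer to the theory with $K=0$ and averages $\phi$. Denote its cumulants by $\kappa_k^x$ and its effective potential by $\Gamma^0[\phi]$. We write $\Gamma=\Gamma^0+\Gamma^{\rm int}$, and call $\Gamma^{(n)}$ the part of degree $n$ in $\Delta$.

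Parametrize the one-body sources by $j_x=\partial\Gamma^0/\partial\phi_x+u_x-\sum_{y\ne x}K_{xy}\phi_y$. Then

$$
L=\Gamma^0-\ln\Big\langle\exp\Big(\sum_xu_x\eta_x+\sum_{x<y}K_{xy}(\eta_x\eta_y-\Delta_{xy})\Big)\Big\rangle_0. \tag{4}
$$

By (1), the true sources are $u=\partial\Gamma^{\rm int}/\partial\phi$ and $K=\partial\Gamma^{\rm int}/\partial\Delta$.

**First and second order.** The observables $\eta_x$ and $\eta_x\eta_y$ are centered and mutually orthogonal under $\langle\cdot\rangle_0$. To linear order in $(u,K)$, their averages are thus $\kappa_2^xu_x$ and $\kappa_2^x\kappa_2^yK_{xy}$. These must equal $0$ and $\Delta_{xy}$. It follows that $u=O(\Delta^2)$ and $K_{xy}=\Delta_{xy}/(\kappa_2^x\kappa_2^y)+O(\Delta^2)$, so

$$
\Gamma^{(1)}=0,\qquad \Gamma^{(2)}=\frac14\sum_{x\ne y}\frac{\Delta_{xy}^2}{\kappa_2^x\kappa_2^y}.
$$

**Higher orders.** For $p\ge2$, let $F_p=\Gamma^{(2)}+\dots+\Gamma^{(p)}$, and use its derivatives as trial values of $u$ and $K$. They differ from the true values by $O(\Delta^p)$. Equations (2) and (4) give

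$$
\Gamma^{\rm int}=-\ln\Big\langle\exp\Big(\sum_x\frac{\partial F_p}{\partial\phi_x}\eta_x+\sum_{x<y}\frac{\partial F_p}{\partial\Delta_{xy}}(\eta_x\eta_y-\Delta_{xy})\Big)\Big\rangle_0+O(\Delta^{2p}). \tag{5}
$$

For $n\ge3$ and $p=n-1$ we have $2p>n$, so (5) expresses $\Gamma^{(n)}$ explicitly through the lower orders. This is the recursion of [2], whose diagrams represent the expansion of the right-hand side in the cumulants $\kappa_k^x$. Equation (5) gives slightly more: the orders up to $p$ yield those up to $2p-1$ in a single step.

These steps only manipulate power series around the uncorrelated theory. They therefore apply to unbounded variables with finite cumulants and nonzero variance. They also apply to vector spins with matrix couplings and invertible $\kappa_2^x$, and to a continuous index with local cumulants, the sums becoming integrals.

## 4. From simple liquids to Ising spins

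### 4.1. The effective potential as a series of diagrams

A liquid with activity $z(x)$ and pair Boltzmann factor $b(x,y)=e^{-\beta w(x,y)}$ has the partition function

$$
Z[z,b]=\sum_{N\ge0}\frac1{N!}\int_{x_1,\dots,x_N}\prod_iz(x_i)\prod_{i<k}b(x_i,x_k).
$$

The positions may range over any measure space. We prescribe the density $\rho(x)$ and the density $\rho(x)\rho(y)g(x,y)$ of pairs of distinct particles. We put $h=g-1$, so that $\Delta_{xy}=\rho(x)\rho(y)h(x,y)$; this $h$ is the line called $M$ in [2]. Taking $\rho>0$ integrable and $g\ge0$ bounded and symmetric makes every diagram below finite. The effective potential is

$$
\Gamma=\int_x\rho\ln z+\frac12\int_{x,y}\rho(x)\rho(y)\,g\ln b-\ln Z[z,b],
$$

evaluated at the $z,b$ that reproduce the data, with the convention $0\ln0=0$.

A *diagram* $G$ is a finite graph, possibly with multiple lines, in which no line joins a node to itself. Its value $G[\rho,h]$ is obtained by assigning $\rho$ to each node and $h$ to each line, and integrating over all nodes. A rooted diagram has in addition one or two *roots*, which carry no factor $\rho$ and are not integrated over.

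Write $z=\rho e^{-\alpha}$ and $b=ge^{-\omega}$, and let $\Pi_x=\prod_ib(x,x_i)$. Singling out one or two particles in $Z$ shows that the density is $z(x)\langle\Pi_x\rangle$ and the pair density is $z(x)z(y)b(x,y)\langle\Pi_x\Pi_y\rangle$. The inverse problem thus reads

$$
\alpha(x)=\ln\langle\Pi_x\rangle,\qquad
\omega(x,y)=\ln\frac{\langle\Pi_x\Pi_y\rangle}{\langle\Pi_x\rangle\langle\Pi_y\rangle}. \tag{6}
$$

Every term on the right-hand sides contains a factor $\rho$. Iterating from $\alpha=\omega=0$ therefore fixes one more order in $\rho$ at each step, and gives the unique formal solution. The iteration involves only sums, products and integrations against $\rho$. Hence $\alpha$ and $\omega$ are series of diagrams with one and two roots respectively, *each having at least one integrated node*.

Consequently,

$$
\Gamma=\int_x\rho\ln\rho+\frac12\int_{x,y}\rho(x)\rho(y)\,g\ln g+\Phi, \tag{7}
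$$

where

$$
\Phi=-\int_x\rho\,\alpha-\frac12\int_{x,y}\rho(x)\rho(y)\,g\,\omega-\ln Z[z,b]
=\sum_G\frac{c(G)}{|\mathrm{Aut}\,G|}\,G[\rho,h]. \tag{8}
$$

The sum runs over nonempty diagrams up to isomorphism, and $\mathrm{Aut}\,G$ is the group of permutations of the nodes that preserve $G$. The numbers $c(G)$ produced by the iteration do not depend on the space of positions. Ordering the series by nodes gives the density expansion, and ordering it by lines gives the weak-correlation expansion. It remains to find $c(G)$.

### 4.2. Reading a coefficient on a lattice gas

Given $G$, take as the space of positions its own set of nodes $V$, with the counting measure. Put $h_{xx}=-1$, and keep $\rho_x$ and $h_{xy}$ for $x\ne y$ as independent variables. The value of a diagram $H$ is now a sum over all maps from its nodes to $V$. Such a map yields the monomial

$$
m_G=\prod_{x\in V}\rho_x\prod_{\text{lines }xy\text{ of }G}h_{xy}
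$$

exactly when it is an isomorphism from $H$ to $G$. Therefore

$$
c(G)=\text{the coefficient of }m_G\text{ in }\Phi. \tag{9}
$$

The same argument applies to any series of diagrams, so its coefficients are determined by its values.

Since $b_{xx}=0$, each site holds at most one particle. We are thus in the setting of Section 2, with Ising variables $\psi_x\in\{0,1\}$, unit single-site weights, $j=\ln z$ and $K=\ln b$. If $P$ is the solution and $\rho$ is viewed as a diagonal matrix, then

$$
\Gamma=\langle\ln P\rangle,\qquad C=\rho+\rho h\rho .
$$

Here $Z$ is a polynomial, and the right-hand sides of (6) vanish identically at $\rho=0$. By the implicit function theorem, $\alpha$, $\omega$ and $\Phi$ are analytic for small $\rho_x$ and $h_{xy}$, $x\ne y$. Their Taylor series are the formal series above. We may therefore compute (9) using ordinary probability distributions on $\{0,1\}^V$.

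## 5. The diagrams that contribute for simple liquids

A diagram is *two-particle irreducible* (2PI) if it has at least four nodes, has no multiple lines, and remains connected when at most two nodes are deleted. These are the 3-connected graphs, the smallest being the tetrahedron. (Reference [2] describes them through the pieces into which two nodes divide the lines; see [7, Section 4.1] for the two standard forms of the definition.)

**Theorem** [2, 3]. *For a simple liquid with pair interactions, as a formal series of diagrams,*

$$
\begin{aligned}
\Gamma={}&\int_x\rho(\ln\rho-1)+\sum_{n\ge2}\frac{(-1)^n}{2n(n-1)}\int_{x,y}\rho(x)\rho(y)\,h(x,y)^n\\
&+\sum_{n\ge3}\frac{(-1)^n}{2n}\operatorname{tr}(\rho h)^n-\sum_{G\ \mathrm{2PI}}\frac{G[\rho,h]}{|\mathrm{Aut}\,G|}.
\end{aligned} \tag{10}
$$

The first sum consists of the watermelons and the second of the rings.

For the proof, call a diagram *separable* if its nodes can be partitioned into sets $A,S,B$ such that $A$ and $B$ are nonempty, $|S|\le2$, and no line joins $A$ to $B$. The set $S$ may be empty.

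### 5.1. Inseparable diagrams

We use the trial values $z'=\rho$ and $b'=g$, for which

$$
U=\sum_i\alpha(x_i)+\sum_{i<k}\omega(x_i,x_k).
$$

We have $Z[\rho,g]=Z[z,b]\langle e^U\rangle$, while (8) says $\Phi=-\langle U\rangle-\ln Z[z,b]$. As in (2),

$$
\Phi=-\ln Z[\rho,g]+\sum_{k\ge2}\frac{\langle U^k\rangle_c}{k!}.
$$

Express the cumulants through moments and expand everything in diagrams. Each resulting diagram contains two rooted diagrams coming from two of the factors $U$. Let $A$ be the integrated nodes of the first, $S$ its roots, and $B$ all other nodes. No line joins $A$ to $B$. The set $A$ is nonempty, and so is $B$, which contains the integrated nodes of the second rooted diagram. The sum over $k$ thus contains only separable diagrams.

The powers $(Z[\rho,g]-1)^k$ with $k\ge2$ in the logarithm give disconnected diagrams, which are separable too. Up to separable diagrams, therefore, $\Phi$ equals $-(Z[\rho,g]-1)$. Expanding the product of the factors $1+h$ shows that $Z[\rho,g]-1$ is the sum of all nonempty diagrams without multiple lines, each with weight $1/|\mathrm{Aut}\,G|$. Hence

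$$
G\text{ inseparable:}\qquad c(G)=\begin{cases}-1&\text{if $G$ has no multiple line,}\\ 0&\text{otherwise.}\end{cases} \tag{11}
$$

### 5.2. Separable diagrams

Fix one partition $A,S,B$ of a separable diagram $G$, and consider the lattice gas of Section 4.2. Since $m_G$ contains no entry of the block $h_{AB}=(h_{xy})_{x\in A,\,y\in B}$, we may set $h_{AB}=0$. We write $O(\epsilon^k)$ for a power series all of whose terms have total degree at least $k$ in the densities $\rho_s$, $s\in S$. As $|S|\le2$, terms $O(\epsilon^3)$ cannot contribute to $m_G$.

**Gluing the two sides.** Let $P_{A\cup S}$, $P_{B\cup S}$ and $P_S$ solve the inverse problem for the restricted data. The law of at most two binary variables is determined by their averages and covariance. Both $P_{A\cup S}$ and $P_{B\cup S}$ thus have the marginal $P_S$ on $S$. It follows that

$$
P^*=\frac{P_{A\cup S}\,P_{B\cup S}}{P_S}
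$$

is a probability distribution with marginals $P_{A\cup S}$ and $P_{B\cup S}$. Its logarithm contains only one- and two-body terms, none of which couples $A$ to $B$. So $P^*$ solves the inverse problem for data $(\rho,h^*)$ which differ from ours only in the block $h^*_{AB}$. From $\Gamma=\langle\ln P\rangle$ and from (1), we obtain

$$
\Gamma_V(h^*)=\Gamma_{A\cup S}+\Gamma_{B\cup S}-\Gamma_S,\qquad
\frac{\partial\Gamma_V}{\partial h_{AB}}(h^*)=0. \tag{12}
$$

**The correlation across the cut.** Let $\sigma$ be the set of occupied sites in $S$. For $x\in A\cup B$, define under $P^*$

$$
r_x(\sigma)=\frac{\langle\psi_x\mid\sigma\rangle}{\rho_x}-1.
$$

This is a power series in the data. Indeed, the conditional average is $z_x=\rho_xe^{-\alpha_x}$ times a ratio of partition functions whose denominator equals $1$ at $\rho=0$, all taken in the model on the side of $x$.

The data impose $\langle r_x\rangle=0$ and $\langle r_x\mid\psi_s=1\rangle=h_{xs}$ for $s\in S$. Now $\sigma=\emptyset$ with probability $1-O(\epsilon)$, and given $\psi_s=1$ we have $\sigma=\{s\}$ with probability $1-O(\epsilon)$. Hence

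$$
r_x(\emptyset)=O(\epsilon),\qquad r_x(\{s\})=h_{xs}+O(\epsilon).
$$

The event $\sigma=\{s\}$ has probability $\rho_s+O(\epsilon^2)$, and double occupation of $S$ has probability $O(\epsilon^2)$. The two sides are independent given $\sigma$, so for $x\in A$ and $y\in B$,

$$
h^*_{xy}=\langle r_xr_y\rangle=\sum_{s\in S}h_{xs}\,\rho_s\,h_{sy}+O(\epsilon^2). \tag{13}
$$

**Returning to the prescribed data.** We Taylor expand $\Gamma_V$ in the block $h_{AB}$ around $h^*_{AB}=O(\epsilon)$, and evaluate at $h_{AB}=0$. All derivatives involved are power series, by (7). The linear term vanishes by (12), and the terms beyond the quadratic one are $O(\epsilon^3)$.

To the same accuracy, the Hessian may be evaluated with $\rho_s=0$ for all $s\in S$. The sites of $S$ then drop out of (7) and (8), and $h^*_{AB}=0$. The Hessian is therefore the one in (3), and with $D=\rho h^*_{AB}\rho$ the quadratic term is

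$$
\tfrac12\operatorname{tr}\big(Q_A\,h^*_{AB}\,Q_B\,h^{*\mathrm T}_{AB}\big),\qquad
Q_A=\rho\,C_A^{-1}\rho=\rho-\rho h\rho+\rho h\rho h\rho-\cdots .
$$

The matrices in $Q_A$ are restricted to $A$, and $Q_B$ is defined likewise. We now insert (13). The two explicit terms of (7) are additive when $h_{AB}=0$, so they cancel between the two sides of the expansion. We are left with

$$
\Phi_V=\Phi_{A\cup S}+\Phi_{B\cup S}-\Phi_S+\frac12\sum_{s,t\in S}\rho_s\rho_t\,\ell^A_{st}\,\ell^B_{st}+O(\epsilon^3), \tag{14}
$$

where $\ell^A_{st}=\ell^A_{ts}$ is the alternating sum of the chains from $s$ to $t$ through $A$:

$$
\ell^A_{st}=\sum_{k\ge1}(-1)^{k-1}\sum_{x_1,\dots,x_k\in A}h_{sx_1}\rho_{x_1}h_{x_1x_2}\cdots\rho_{x_k}h_{x_kt}.
$$

**Extracting the coefficient.** The monomial $m_G$ contains every density exactly once. It cannot occur in the first three terms of (14), each of which lacks the densities of $A$ or those of $B$. Nor can it occur in the terms with $s=t$.

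So $c(G)=0$ unless $S=\{s,t\}$ has two elements and $G$ consists of two chains from $s$ to $t$, one visiting each node of $A$ once and the other each node of $B$ once. In that case $G$ is a ring with $n=|A|+|B|+2$ nodes. Its lines determine the two chains, so $m_G$ occurs exactly once in $\rho_s\rho_t\ell^A_{st}\ell^B_{st}$, with sign $(-1)^{|A|-1}(-1)^{|B|-1}=(-1)^n$. Conversely, every ring with $n\ge4$ has such a partition, obtained by taking two nonadjacent nodes for $S$. By (9),

$$
G\text{ separable:}\qquad c(G)=\begin{cases}(-1)^n&\text{if $G$ is a ring with $n\ge4$ nodes,}\\0&\text{otherwise.}\end{cases} \tag{15}
$$

### 5.3. Collecting the terms

The inseparable diagrams without multiple lines are the single node, the single line, the triangle and the 2PI diagrams. By (11), each has $c(G)=-1$.

The single node completes the ideal-gas term in (7). The single line combines with the second term of (7) to give the watermelons, because

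$$
\tfrac12\big[(1+h)\ln(1+h)-h\big]=\sum_{n\ge2}\frac{(-1)^n}{2n(n-1)}\,h^n.
$$

The triangle extends the rings of (15) to $n=3$, and a ring with $n$ nodes has $2n$ automorphisms. The 2PI diagrams form the last sum in (10). This proves the theorem. ∎

## 6. Outlook

We have obtained the recursion of [2] from the quadratic error (2) of a trial solution, and the cancellation of reducible diagrams in a liquid from the single identity (14). That identity treats disconnected, one-particle reducible and two-particle reducible diagrams together. It also explains why rings are the exception. Entropy is additive when the two sides of a cut are conditionally independent, whereas the absence of lines across the cut means that they are uncorrelated. The rings are the leading cost of passing from one condition to the other.

The argument says nothing about the convergence of (10) in the continuum. Frommer, Kuna and Tsagkarogiannis [13] prove, under suitable bounds, the convergence of a different inversion formula that uses correlation functions of all orders. They report the corresponding question for the expansion in the pair correlation alone as open. It would be interesting to know whether a quantitative form of (14) can help there.
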